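\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{coro}[teo]{Corollary}
\newtheorem{lema}[teo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sl}{\mathrm{Sl}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{An Elementary Approach to Semigroups and Controllability on
$\Sl(n,\HH)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract: }
Let $S$ be a subsemigroup of $\Sl(n,\HH)$, $n\geq 2$, with nonempty interior.
Rodrigues, San Martin and Santana showed that $S$ is the whole group if it
contains the copy of $\Sl(2,\HH)$ acting on two of the coordinates. Their
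proof uses the flag type of a semigroup and the homotopy of quaternionic
Grassmannians. We give a one-page proof that uses only linear algebra and
point-set topology. It needs less: it is enough that $S$ contain the
elementary matrices $I+qE_{rs}$, $q\in\HH$, for one pair $r\neq s$. As an
application we weaken the hypotheses of their controllability criterion for
$\dot g=Ag+uBg$.

\medskip
\noindent\textbf{MSC 2010.} 93B05, 22E20, 20M20.

\section{Introduction and main results}

Fix $n\geq 2$ and write $\Sl(n,\HH)$ for the group of $n\times n$ matrices
over the quaternions whose determinant has modulus $1$. This note is about
recognizing when a subsemigroup $S$ with interior points fills the group. The
question arises in control theory, since the invariant system
\begin{equation}
\dot g=Ag+uBg,\qquad A,B\in\mathfrak{sl}(n,\HH),\quad u\in\RR,
\label{system}
\end{equation}
is controllable exactly when the semigroup $S_{A,B}$ generated by the matrices
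$e^{t(A+uB)}$, $t\geq0$, $u\in\RR$, is all of $\Sl(n,\HH)$.

For $r<s$, denote by $\Sl(2,\HH)_{r,s}$ the copy of $\Sl(2,\HH)$ that acts on
the span of the basis vectors $e_r,e_s$ and fixes the other basis vectors.
The main theorem of Rodrigues, San Martin and Santana \cite[Theorem 3.1]{RSS}
states that
\begin{equation}
\inte S\neq\emptyset\ \text{ and }\ \Sl(2,\HH)_{r,s}\subset S
\quad\Longrightarrow\quad S=\Sl(n,\HH).
\label{known}
\end{equation}
Its proof uses the method that Dos Santos and San Martin \cite{DS1,DS2}
developed for complex simple groups and split real forms. By the theory of the
flag type (San Martin \cite{SM}, San Martin and Tonelli \cite{SMT}), a proper
semigroup with interior points has an invariant control set that can be
contracted to a point in some Grassmannian. One then finds a $4$-sphere in
this set, and shows by means of Schubert cells and the Hurewicz theorem that
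the sphere is not null homotopic. We know of no other proof of (\ref{known})
in the literature.

Here we prove (\ref{known}) directly, using none of these tools. Of the
subgroup $\Sl(2,\HH)_{r,s}$ we need only the abelian part
\[
N_{r,s}=\{I+qE_{rs}:q\in\HH\},
\]
where $E_{rs}$ is the matrix unit. Theorem \ref{main} says that
$S=\Sl(n,\HH)$ whenever $\inte S\neq\emptyset$ and $N_{r,s}\subset S$ for some
$r\neq s$. The idea is to act on vectors instead of subspaces. The group
$N_{r,s}$ moves almost every vector along a whole affine line, and a dimension
count then produces dense orbits in $\HH^n$. This lets us find elements of
$\inte S$ that fix $e_1$, then $e_1$ and $e_2$, and so on. Once $n-1$ basis
vectors are fixed, a small perturbation has finite order, so $I\in\inte S$.

The ingredients have classical sources. The dimension count is a variant of
the argument behind Kalman's rank condition \cite{K}, which was applied to
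discrete-time bilinear systems with a rank one control matrix by Goka, Tarn
and Zaborszky \cite{GTZ}. Intersecting a dense forward orbit with an open
backward orbit, restricting a semigroup to an isotropy subgroup, and looking
for elements of finite order in $\inte S$ are familiar devices in the subject
(cf.\ \cite{JS,SM,SMT}). Our contribution is to combine them in an induction
that replaces both the flag type and the algebraic topology.

Since only one root space is needed, the controllability criterion
\cite[Theorem 4.1]{RSS} for (\ref{system}) also improves. Its condition on the
$(n,1)$ entry of $A$ can be dropped, and its irrationality condition on $B$
can be replaced by an inequality (Theorem \ref{control}). We do not revisit
the genericity theorem of \cite{RSS}.

The note is arranged as follows. Section 2 fixes the notation and records one
observation about columns of matrices. Section 3 proves the main theorem, and
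Section 4 applies it to (\ref{system}).

\section{Background}

We regard $\HH^n$ as the space of columns, with matrices acting on the left
and scalars on the right. The modulus $|\det g|$ is the fourth root of the
determinant of $g$ as a real linear map of $\HH^n=\RR^{4n}$. It is continuous
in $g$, and multiplying one column by a real number $t>0$ multiplies it by
$t$. The group $G=\Sl(n,\HH)$ is connected and contains the permutation
matrices.

If $S\subset G$ is a subsemigroup and $U=\inte S$, then $SU$ is an open subset
of $S$. Hence $SU\subset U$, and in particular $U$ is a semigroup.

For $0\leq k\leq n-1$ consider the subgroup
\[
G_k=\{g\in G: ge_1=e_1,\ \ldots,\ ge_k=e_k\},\qquad G_0=G .
\]

\begin{lema}\label{open}
Let $k\leq n-2$ and $k<j\leq n$. If $O$ is open in $G_k$, then $Oe_j$ is open
in $\HH^n$.
\end{lema}

\begin{proof}
Choose $l\neq j$ with $k<l\leq n$. Given $g\in O$ and $x$ near $ge_j$, replace
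the $j$-th column of $g$ by $x$, and then divide the $l$-th column by the
modulus of the new determinant. The resulting matrix belongs to $G_k$, sends
$e_j$ to $x$, and tends to $g$ as $x\to ge_j$. So it lies in $O$ for $x$ close
enough to $ge_j$.
\end{proof}

\section{Transitivity of a subsemigroup containing $N_{r,s}$}

The following is our main result.

\begin{teo}\label{main}
Let $n\geq2$ and let $S$ be a subsemigroup of $\Sl(n,\HH)$ with nonempty
interior. If $N_{r,s}\subset S$ for some $r\neq s$, then $S=\Sl(n,\HH)$.
\end{teo}

After conjugating by a permutation matrix we may assume that $S$ contains
$N=N_{n,n-1}$. Put $U=\inte S$ and $U_k=U\cap G_k$. Then $U_k$ and $U_k^{-1}$
are open in $G_k$, and $U_kU_k\subset U_k$. For $k\leq n-2$ we have
$N\subset G_k$, so also $NU_k\subset U_k$. The key step is the next lemma.

\begin{lema}\label{dense}
If $k\leq n-2$ and $U_k\neq\emptyset$, then $U_ke_{k+1}$ is dense in $\HH^n$.
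\end{lema}

\begin{proof}
The set $\Omega=U_ke_{k+1}$ is invariant under $U_k$ and $N$, and it is open
by Lemma \ref{open}. Since
\[
(I+qE_{n,n-1})\,x=x+e_n\,q\,x_{n-1},
\]
we have $x+e_n\HH\subset\Omega$ for every $x\in\Omega$ with $x_{n-1}\neq0$.
Such $x$ are dense in the open set $\Omega$. Therefore $C=\cl\Omega$ satisfies
\[
U_kC\subset C\qquad\text{and}\qquad C+e_n\HH\subset C .
\]

Among the quaternionic affine subspaces contained in $C$ (points included),
choose one of largest dimension, say $y+W$. For every $g\in U_k$ the two
inclusions give
\[
gy+(gW+e_n\HH)\subset C .
\]
As $\dim gW=\dim W$, maximality forces $e_n\in gW$. Thus the subspace $W$
contains $U_k^{-1}e_n$, which is nonempty and open by Lemma \ref{open}. Hence
$W=\HH^n$, and so $C=\HH^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By hypothesis $U_0\neq\emptyset$. Suppose that $U_k\neq\emptyset$ with
$k\leq n-2$. The dense set $U_ke_{k+1}$ meets the nonempty open set
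$U_k^{-1}e_{k+1}$, so $ge_{k+1}=h^{-1}e_{k+1}$ for some $g,h\in U_k$. Then
$hg\in U_{k+1}$. By induction, $U_{n-1}$ is a nonempty open subset of
\[
G_{n-1}=\left\{
\begin{pmatrix} I_{n-1}&b\\ 0&q\end{pmatrix}
: b\in\HH^{n-1},\ |q|=1\right\}.
\]
Every unit quaternion has the form $\cos\theta+v\sin\theta$ with $v^2=-1$, so
the roots of unity other than $1$ are dense among the unit quaternions. Hence
some $g\in U_{n-1}$ has $q\neq1$ and $q^m=1$ for an integer $m\geq2$. Then
$1+q+\cdots+q^{m-1}=0$, and
\[
g^m=\begin{pmatrix} I_{n-1}&b\,(1+q+\cdots+q^{m-1})\\ 0&q^m\end{pmatrix}=I .
\]
So $I\in U$, and $U\cap U^{-1}$ is an open subgroup of $G$. Since $G$ is
connected, $U=G$.
\end{proof}

Because $N_{r,s}\subset\Sl(2,\HH)_{r,s}$, we obtain (\ref{known}) at once.

\begin{coro}[{\cite[Theorem 3.1]{RSS}}]\label{cor}
A subsemigroup of $\Sl(n,\HH)$ that has nonempty interior and contains
$\Sl(2,\HH)_{r,s}$ for some $1\leq r<s\leq n$ is equal to $\Sl(n,\HH)$.
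\end{coro}

\begin{rem}
The abstract of \cite{RSS} abbreviates the hypothesis to containing a subgroup
isomorphic to $\Sl(2,\HH)$. This must be understood as in their theorem, since
for arbitrary embeddings the conclusion fails. Here is an example with $n=8$.

Let $\rho(\gamma)$, for $\gamma\in\Sl(2,\HH)$, be the real $6\times6$ matrix
of the map $X\mapsto\gamma X\gamma^*$ on Hermitian $2\times2$ matrices. We use
a basis that is orthonormal for $\operatorname{Re}\operatorname{tr}(XY)$ and
starts with $I/\sqrt2$. As $\Sl(2,\HH)$ is a connected simple Lie group,
$\det\rho(\gamma)=1$. So the matrices $h=\diag\{\rho(\gamma),\gamma\}$ form a
subgroup $\Gamma\subset\Sl(8,\HH)$ isomorphic to $\Sl(2,\HH)$. In the operator
norm,
\[
\|h\|\leq\|\gamma\|^2\leq\operatorname{tr}\gamma\gamma^*=2h_{11}.
\]
Put $K_c=\{x\in\HH^8:|(x_2,\ldots,x_8)|\leq c|x_1|\}$. For $h\in\Gamma$ and
$x\in K_{1/4}$ we get $|(hx)_1|\geq\frac12h_{11}|x_1|$ and
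$|hx|\leq\frac52h_{11}|x_1|$. Thus $D=\Gamma K_{1/4}$ satisfies
$K_{1/4}\subset D\subset K_5$. The semigroup $\{g:gD\subset D\}$ contains
$\Gamma$, and it is proper because $e_1\in D$ and $e_2\notin D$. It has
interior points because every matrix near $\diag\{2^7,2^{-1},\ldots,2^{-1}\}$
maps $K_5$ into $K_{1/4}$.
\end{rem}

\section{Application to Controllability}

We now return to (\ref{system}), writing $\HH=\CC\oplus\CC j$. The next
statement contains \cite[Theorem 4.1]{RSS}, where it is also assumed that
$b_1/b_n$ is irrational and that the $(n,1)$ entry of $A$ satisfies the
condition in H3.

\begin{teo}\label{control}
Let $n\geq2$ and $A,B\in\mathfrak{sl}(n,\HH)$. The system (\ref{system}), with
$u$ ranging over $\RR$, is controllable under the following hypotheses.
\begin{enumerate}
\item[H1.] The real Lie algebra generated by $A$ and $B$ is
$\mathfrak{sl}(n,\HH)$.
\item[H2.] $B$ is diagonal with entries $a_r+ib_r$ ($a_r,b_r\in\RR$), where
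$a_1>a_r$ for $r>1$, $a_r>a_n$ for $r<n$, $b_1b_n\neq0$ and
$|b_1|\neq|b_n|$.
\item[H3.] The $(1,n)$ entry of $A$ is $z+wj$ with $z,w\in\CC\setminus\{0\}$.
\end{enumerate}
\end{teo}

Put $S=S_{A,B}$. The theorem will follow from Theorem \ref{main} and the next
proposition. Its proof is the averaging argument of Jurdjevic and Kupka
\cite{JK} and El Assoudi, Gauthier and Kupka \cite{EGK}, also used in
\cite{DS1}.

\begin{prop}\label{wedge}
If H2 and H3 hold, then $N_{1,n}\subset\cl S$.
\end{prop}

\begin{proof}
The Lie wedge
$\mathfrak c=\{X\in\mathfrak{sl}(n,\HH):e^{tX}\in\cl S\text{ for all }t\geq0\}$
is a closed convex cone, by the Trotter product formula (see \cite{HHL}). It
contains $A$ and $\pm B=\lim_{u\to+\infty}(A\pm uB)/u$. Hence
$e^{tB}\in\cl S$ for all real $t$, and so
\[
X(t)=e^{-t(a_1-a_n)}\,e^{tB}Ae^{-tB}\in\mathfrak c .
\]
By H2, every entry of $X(t)$ other than the $(1,n)$ entry tends to $0$ as
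$t\to+\infty$. That entry equals
\[
e^{itb_1}(z+wj)e^{-itb_n}=e^{i\omega t}z+e^{i\nu t}wj,
\qquad \omega=b_1-b_n,\quad \nu=b_1+b_n .
\]
Again by H2, $\omega$ and $\nu$ are nonzero and $\omega\neq\pm\nu$. Therefore,
for every real $\theta$, the cone $\mathfrak c$ contains
\[
\lim_{T\to+\infty}\frac1T\int_0^T\bigl(1+\cos(\omega t-\theta)\bigr)X(t)\,dt
=\tfrac12e^{i\theta}z\,E_{1n}.
\]
With $\nu$ in place of $\omega$ in the integral, we find that it also contains
$\frac12e^{i\theta}wj\,E_{1n}$. By H3 these matrices generate $\HH E_{1n}$ as
a convex cone. Exponentiating gives $N_{1,n}\subset\cl S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{control}]
By the accessibility theorem of Jurdjevic and Sussmann \cite{JS}, H1 implies
$\inte S\neq\emptyset$. Theorem \ref{main} and Proposition \ref{wedge} then
show that the semigroup $\cl S$ equals $G$. So for each $g\in G$ the nonempty
open set $g(\inte S)^{-1}$ meets $S$, which gives $g\in S$.
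\end{proof}

\begin{thebibliography}{99}

\bibitem{DS1} A. L. dos Santos and L. A. B. San Martin, Controllability of
control systems on complex simple Lie groups and the topology of flag
manifolds. J. Dyn. Control Syst., \textbf{19}, 157--171 (2013).
arXiv:1104.5030.

\bibitem{DS2} A. L. dos Santos and L. A. B. San Martin, A method to find
generators of a semi-simple Lie group via the topology of its flag manifolds.
Semigroup Forum, \textbf{95}, 259--280 (2017). arXiv:1504.07271.

\bibitem{EGK} R. El Assoudi, J. P. Gauthier and I. Kupka, On subsemigroups of
semisimple Lie groups. Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire,
\textbf{13}, 117--133 (1996).

\bibitem{GTZ} T. Goka, T. J. Tarn and J. Zaborszky, On the controllability of
a class of discrete bilinear systems. Automatica, \textbf{9}, 615--622 (1973).

\bibitem{HHL} J. Hilgert, K. H. Hofmann and J. D. Lawson, \textit{Lie Groups,
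Convex Cones and Semigroups}. Oxford University Press (1989).

\bibitem{JK} V. Jurdjevic and I. Kupka, Control systems on semisimple Lie
groups and their homogeneous spaces. Ann. Inst. Fourier, \textbf{31}(4),
151--179 (1981).

\bibitem{JS} V. Jurdjevic and H. J. Sussmann, Control systems on Lie groups.
J. Differential Equations, \textbf{12}, 313--329 (1972).

\bibitem{K} R. E. Kalman, On the general theory of control systems. Proc.
First IFAC Congress, Moscow, 481--492 (1960).

\bibitem{RSS} B. A. Rodrigues, L. A. B. San Martin and A. J. Santana,
Semigroups and controllability of invariant control systems on
$\Sl(n,\HH)$. arXiv:2008.12171 (2020).

\bibitem{SM} L. A. B. San Martin, Invariant control sets on flag manifolds.
Math. Control Signals Systems, \textbf{6}, 41--61 (1993).

\bibitem{SMT} L. A. B. San Martin and P. A. Tonelli, Semigroup actions on
homogeneous spaces. Semigroup Forum, \textbf{50}, 59--88 (1995).

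\end{thebibliography}

\end{document}
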